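# Volume Growth and the Limits of Radial Bridge Simulation on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radial bridge is a proposal for simulating conditioned semimartingales on a Riemannian manifold. It is known to reach its target under a pointwise bound on the generator applied to the squared distance. We determine how far this bound can be replaced by volume growth, for complete manifolds of dimension at least two and noise with constant invertible covariance. For Brownian noise, Grigor'yan's volume test suffices with no curvature assumption: the radial bridge reaches the target and is equivalent in law to the Brownian bridge. The test is sharp even among stochastically complete manifolds, on which the pull towards the target can cause explosion. For anisotropic noise, no upper bound on volume growth suffices. For every covariance that is not a multiple of the identity, we construct a manifold of finite volume on which the unguided process does not explode, while the guided process tends to infinity at the terminal time with probability as close to one as desired.

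## 1. Introduction

Jensen and Sommer [16] extended the bridge simulation scheme of Delyon and Hu [8] to Riemannian manifolds. A Euclidean semimartingale is developed onto the manifold, and a drift along the minimizing geodesic to the target is added. The paths of the resulting *radial bridge* are then reweighted to represent the conditioned process.

The first requirement on such a proposal is that it ends at the target. We study this requirement on non-compact manifolds. Since the added drift always points at the target, one might expect it to hold whenever the unguided process does not explode. We show that this is false, and we find the exact volume growth condition under which it holds for Brownian noise.

### 1.1. Guided proposals and the bridge property

Let $\mathcal M$ be a complete manifold of dimension $d\ge2$, let $v\in\mathcal M$ be the target, and put $r=d(\cdot,v)$. Let the driving noise be $Z=\sigma W$, where $W$ is a Brownian motion in $\mathbb R^d$ and $\sigma$ is a constant invertible matrix. The radial bridge is the projection $Y=\pi(U)$ of the frame bundle process
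$$
dU_t=H_i(U_t)\circ\Big(dZ^i_t-\Big(U_t^{-1}\frac{r\nabla r}{T-t}\Big)^i dt\Big),\qquad U_0=u_0. \tag{1.1}
$$
It has the *bridge property* if, almost surely, it is defined on $[0,T)$ and $Y_t\to v$ as $t\uparrow T$.

Thompson [23, Section 3] proved the bridge property for $\sigma=I$, and Jensen and Sommer [16, Section 5] adapted the argument to general noise. Both assume that
$$
\mathcal A r^2\le \nu+\lambda r^2\quad\text{off the cut locus of }v, \tag{1.2}
$$
where $\mathcal A$ is the unguided generator. Corstanje et al. [7] point out that such conditions are hard to verify. They use a different guiding term, on compact manifolds.

Let $V(R)$ be the volume of the ball of radius $R$ about $v$. For $\sigma=I$, integrating (1.2) along geodesics gives $\log V(R)=O(R^2)$. Thus (1.2) is stronger than Grigor'yan's test
$$
\int_1^\infty\frac{R\,dR}{\log(2+V(R))}=\infty, \tag{1.3}
$$
which guarantees that Brownian motion does not explode [11, Theorem 9.1]. We prove three results.

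1. If $\sigma=I$ and (1.3) holds, then $Y$ has the bridge property and is equivalent in law to the Brownian bridge (Theorem 4.1).
2. Every growth bound violating (1.3) is met by a stochastically complete manifold on which $Y$, with $\sigma=I$, explodes before time $T/2$ with high probability (Theorem 4.2).
3. If $\sigma\sigma^T$ is not a multiple of the identity, there is a manifold of finite volume on which $r(Y_t)\to\infty$ as $t\uparrow T$ with high probability (Theorem 4.3).

### 1.2. Consequences for bridge sampling

The first result extends the Brownian importance sampling formula of [16] to manifolds about which only a volume bound is known. The second shows that non-explosion of the unguided process, the standing assumption of [16, Section 3], does not justify the Girsanov change of measure even on $[0,T/2]$. The third separates Brownian motion from the other semimartingales treated in [16]: the volume criterion fails under arbitrarily small anisotropy.

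Our examples violate (1.2), so they do not contradict results proved under that condition. They have infinitely many handles and unbounded curvature, and they depend on $\sigma$, $T$ and the prescribed probability. We do not know whether the example in the third result can be diffeomorphic to $\mathbb R^d$.

### 1.3. Outline

Section 2 contains background and related work, and Section 3 the change of measure. The main results are stated in Section 4. Section 5 controls the radial part of the guided Brownian motion. Section 6 constructs manifolds with an approximately prescribed radial vector field. The proofs are completed in Section 7.

### 1.4. Notation and conventions

- $\mathcal M$ is smooth, connected, complete and without boundary, and $d\ge2$.
- $B(R)$ is the open ball of radius $R$ about $v$. We set $\nabla r=0$ on $\operatorname{Cut}(v)\cup\{v\}$.
- $x_0=\pi(u_0)$ is the starting point, and $\tau=T-t$.
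- $\Sigma=\sigma\sigma^T$. After rotating $u_0$ we may take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.
- $e_D$ is the exit time from $D$, and $\zeta$ is the minimum of $T$ and the explosion time.
- $\mathbb Q$ is the law of the radial bridge, and $\mathbb P$ that of the unguided process.
- $C$ denotes a constant that may change from line to line.

## 2. Background

### 2.1. Manifold valued processes

We follow Hsu [14]. A point of the orthonormal frame bundle $\mathcal{OM}$ is a linear isometry $u:\mathbb R^d\to T_{\pi(u)}\mathcal M$, and $H_i(u)$ is the horizontal lift of $ue_i$. The development of $Z$ has generator
$$
\mathcal A=\tfrac12\sum_i\lambda_iH_i^2 .
$$
When $\Sigma=I$, its projection is Brownian motion. Otherwise it is the anisotropic diffusion studied in [22], and its projection need not be Markov.

### 2.2. Rotationally symmetric manifolds

Let $\mathcal N$ be $\mathbb R^d$ with the metric $ds^2+m(s)^2g_{\mathbb S^{d-1}}$. Here $m$ is smooth and positive on $(0,\infty)$, and $m(s)=s$ near $0$. Let $\xi(u)=u^{-1}\partial_s\in\mathbb S^{d-1}$, and let $D_i=e_i-\xi_i\xi$, a vector field on $\mathbb S^{d-1}$. Since $\nabla_w\partial_s=\frac{m'}m(w-\langle w,\partial_s\rangle\partial_s)$, we have
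$$
H_i=\xi_i\partial_s+\frac{m'}{m}D_i\qquad\text{on functions of }(s,\xi). \tag{2.1}
$$
The horizontal lift of $\partial_s$ is $\sum_i\xi_iH_i$. It acts on such functions as $\partial_s$, because $\sum_i\xi_iD_i=0$.

### 2.3. Related constructions

For $\sigma=I$, the radial bridge is Thompson's Fermi bridge [23]. Li [21] considers other time scalings of the drift, and Bui et al. [4] use radial guiding on covariance matrices.

Hsu and Qin [15] gave a probabilistic proof of Grigor'yan's test, and Bär and Bessa [1] showed that a natural variant of it is false. Section 5 adapts Grigor'yan's weighted energy method. The new points are a weight that absorbs the singular drift and a second iteration near the terminal time.

Thin handles are a classical device; see Chavel and Feldman [6]. We use them to change the distance function while barely affecting the diffusion.

The mechanism behind the third result is a ratchet of the kind found by Büttiker [5] and Landauer [20] for position-dependent temperature. Directed motion of anisotropic diffusions along reflecting walls is described in [3, 10]. In our example, parallel transport of the frame supplies the varying temperature. The proof uses periodic correctors, as in homogenization [2].

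## 3. A Girsanov change of measure

Let $b$ be a locally bounded Borel vector field on $[0,T)\times\mathcal M$, and add its horizontal lift to $\mathcal A$. Stop the process when $(t,\pi(U_t))$ leaves a compact subset of $[0,T)\times\mathcal M$. The stopped law has density
$$
\mathcal D_t=\exp\Big(\int_0^t\langle\sigma^{-1}U^{-1}b,dW\rangle-\frac12\int_0^t|\sigma^{-1}U^{-1}b|^2d\theta\Big) \tag{3.1}
$$
with respect to $\mathbb P$. Hence the process exists and is unique in law up to $\zeta$. In particular, every solution of (1.1) has the same law $\mathbb Q$.

**Lemma 3.1.** *The projection of such a process almost surely spends no time in a given null set. It almost surely does not hit a given point $p\neq x_0$ before $\zeta$.*

*Proof.* By (3.1) we may take $b=0$. In a chart, the projection is an Itô process with locally bounded coefficients and locally uniformly elliptic covariance. The first claim therefore follows from Krylov's estimate [18, Chapter 2].

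For the second claim, put $w=\sigma^{-1}U^{-1}\operatorname{Log}_{\pi(U)}p$ near $p$. Then $dw=-(I+O(|w|))\,dW+O(1)\,dt$. The drift of $-\log|w|-K|w|$ is at most
$$
-\frac{K(d-1)}{2|w|}+\frac C{|w|}+CK,
$$
which is negative if $K$ is large and $|w|$ is small. So this function is a positive local supermartingale near $p$. It is infinite at $p$, and hence $p$ is not hit. ∎

Now let $\sigma=I$ and $b=-r\nabla r/\tau$. Write $\Theta$ for the Jacobian determinant of $\operatorname{Exp}_v$, so that $\frac12\Delta r^2=d+r\partial_r\log\Theta$ off the cut locus. Kendall's formula [17] gives, under $\mathbb Q$,
$$
dr(Y_t)=d\beta_t+\Big(\frac12\Delta r-\frac r\tau\Big)(Y_t)\,dt-dL_t . \tag{3.2}
$$
Here $\beta$ is a Brownian motion, and $L$ is nondecreasing and grows only on $\operatorname{Cut}(v)$. As in [16, 23], put
$$
q_\tau=(2\pi\tau)^{-d/2}e^{-r^2/2\tau},\qquad
\varphi_t=\exp\int_0^t\frac{r(Y_\theta)}{T-\theta}\Big(\partial_r\log\Theta^{-1/2}(Y_\theta)\,d\theta+dL_\theta\Big).
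$$
Itô's formula for $\log q_{T-t}(Y_t)$ gives
$$
\mathcal D_t=\frac{q_{T-t}(Y_t)}{q_T(x_0)\,\varphi_t}; \tag{3.3}
$$
see [23, proof of Theorem 4.1].

## 4. The bridge property on complete manifolds

### 4.1. The case of Brownian motion

Let $p_t$ be the heat kernel, and let $\mathbb P^v$ be the law of the Brownian bridge from $x_0$ to $v$ in time $T$.

**Theorem 4.1.** *Let $\sigma=I$, and suppose that $\mathcal M$ satisfies (1.3). For every $x_0$ and $T$, the radial bridge has the bridge property. The limit $\varphi_T=\lim_{t\uparrow T}\varphi_t$ exists in $(0,\infty)$ almost surely. The laws $\mathbb P^v$ and $\mathbb Q$ on $C([0,T],\mathcal M)$ are equivalent, with*
$$
\frac{d\mathbb P^v}{d\mathbb Q}=\frac{q_T(x_0)}{p_T(x_0,v)}\,\varphi_T .
$$

**Example.** The theorem applies whenever $\log V(R)\le CR^2\log R$ for large $R$, whatever the curvature. In particular, it applies to every complete manifold of finite volume.

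The next result shows that (1.3) cannot be weakened, even if stochastic completeness is assumed as well.

**Theorem 4.2.** *Let $d\ge2$, $T>0$ and $\varepsilon\in(0,1)$. Let $h:[1,\infty)\to(0,\infty)$ be nondecreasing, with $\int_1^\infty R\,dR/h(R)<\infty$. There are a complete $d$-dimensional manifold $\mathcal M$ and points $x_0,v$ such that:*

1. *$\log V(R)\le h(R)$ for all large $R$;*
2. *Brownian motion on $\mathcal M$ does not explode;*
3. *the radial bridge with $\sigma=I$ satisfies $\mathbb Q(\zeta<T/2)\ge1-\varepsilon$.*

On this manifold $\mathbb E^{\mathbb P}\mathcal D_{T/2}=\mathbb Q(\zeta>T/2)\le\varepsilon$. The Girsanov density is thus a strict local martingale, and Novikov's condition fails.

### 4.2. Anisotropic noise

**Theorem 4.3.** *Let $d\ge2$, $T>0$ and $\varepsilon\in(0,1)$, and suppose that $\Sigma$ is not a multiple of the identity. There are a complete $d$-dimensional manifold $\mathcal M$, a target $v$, a frame $u_0$ and a constant $c>0$ such that:*

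1. *$\mathcal M$ has finite volume;*
2. *the unguided process started at $u_0$ does not explode;*
3. *the radial bridge started at $u_0$ satisfies*
$$
\mathbb Q\Big(\zeta=T\ \text{ and }\ \liminf_{t\uparrow T}\,(T-t)^c\,r(Y_t)>0\Big)\ge1-\varepsilon .
$$

In particular, $\mathbb Q$ has total variation distance at least $1-\varepsilon$ from every law on paths ending at $v$.

If $\Sigma$ is a multiple of $I$, rescaling the metric reduces to $\Sigma=I$ and changes neither $r\nabla r$ nor the validity of (1.3). We therefore obtain a dichotomy.

**Corollary 4.4.** *For $d\ge2$ and constant invertible $\sigma$, the following are equivalent, where the bridge property is required for all $u_0$, $v$ and $T$:*

1. *$\sigma\sigma^T$ is a multiple of the identity;*
2. *the bridge property holds on every complete $d$-manifold satisfying (1.3);*
3. *the bridge property holds on every complete $d$-manifold of finite volume.*

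Both counterexamples use a long tube along which the distance to $v$ repeatedly rises and falls, although it rises on average. On the falling parts, the guiding term points towards infinity. In Theorem 4.2, it carries the process quickly through the flat pieces that delay Brownian motion. In Theorem 4.3, the width of the tube oscillates so that the falling parts outweigh the rising ones.

## 5. Radial part of the guided Brownian motion

In this section $\sigma=I$, so $Y$ is a Markov process on $\mathcal M$. We write $\mathbb Q_{t,x}$ for its law when started from $x$ at time $t$.

### 5.1. A weighted energy bound

Fix a smooth relatively compact domain $D$, a time $T'<T$, and $\phi\in C_c^\infty(D)$ with $0\le\phi\le1$. Define
$$
u(t,x)=1-\mathbb E_{t,x}\big[\phi(Y_{T'});\,e_D>T'\big].
$$
Then $\mathbb Q_{t,x}(e_D\le T')\le u\le1$ and $u(T',\cdot)=1-\phi$. The drift is bounded on $[0,T']\times D$. By parabolic $L^p$ theory and the Itô–Krylov formula [18], $u$ lies in $W^{1,2}_p((0,T')\times D)$ for all $p<\infty$ and solves
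$$
\partial_tu+\tfrac12\Delta u-\frac r{T-t}\langle\nabla r,\nabla u\rangle=0 . \tag{5.1}
$$
Set
$$
J(R,t)=\int_{B(R)}u(t,\cdot)^2\exp\Big(\frac{R^2-r^2}{T-t}\Big)\,d\mathrm{Vol}.
$$

**Lemma 5.1.** *Let $0<R<R'$ with $\overline{B(R')}\subset D$, and let $t<t'\le T'$. Suppose that $\delta=t'-t$ satisfies $\delta\le\min\{T-t',(R'-R)^2/2\}$. Then*
$$
J(R,t)\le J(R',t')+15\,\frac{R'^2}{\delta}\,V(R')\exp\Big(-\frac{(R'-R)^2}{16\delta}\Big).
$$

*Proof.* For $\theta\in[t,t']$, put
$$
g_0=-\frac{(r-R)_+^2}{2(\theta-t+\delta)},\qquad g=\frac{R'^2-r^2}{T-\theta}+g_0 .
$$
Almost everywhere on $B(R')$,
$$
\nabla g+\frac{2r\nabla r}{T-\theta}=\nabla g_0,\qquad \partial_\theta g\ge\partial_\theta g_0=\tfrac12|\nabla g_0|^2. \tag{5.2}
$$
Let $w=\delta/R'$, so that $w\le(R'-R)/2$. Let $\eta$ equal $1$ on $B(R'-w)$, vanish outside $B(R')$, and be affine in $r$ in between. Put $I(\theta)=\int u^2\eta^2e^g$. By (5.1), integration by parts and the first part of (5.2),
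$$
I'=\int\Big(\eta^2|\nabla u|^2+2u\eta\langle\nabla u,\nabla\eta\rangle+u\eta^2\langle\nabla u,\nabla g_0\rangle+u^2\eta^2\partial_\theta g\Big)e^g .
$$
The two middle terms in the bracket sum to at least
$$
-\eta^2|\nabla u|^2-2u^2|\nabla\eta|^2-\tfrac12u^2\eta^2|\nabla g_0|^2 .
$$
The second part of (5.2) then gives $I'\ge-2\int|\nabla\eta|^2e^g$.

On the support of $\nabla\eta$ we have $(R'^2-r^2)/(T-\theta)\le2R'w/\delta=2$ and $g_0\le-(R'-R)^2/(16\delta)$. Also $|\nabla\eta|\le R'/\delta$. Integrate over $[t,t']$, and use $J(R,t)\le I(t)$, $I(t')\le J(R',t')$ and $2e^2<15$. ∎

### 5.2. Boundedness of paths

**Proposition 5.2.** *Under (1.3), $\sup_{t<\zeta}r(Y_t)<\infty$ almost surely. In particular, $\zeta=T$.*

*Proof.* Put
$$
f(R)=\log(2+V(R))+R^2,\qquad \delta_k=\frac{4^k}{512f(2^{k+1})}.
$$
Since $V$ is monotone, (1.3) gives $\sum_k4^k/\log(2+V(2^k))=\infty$. Hence $\sum_k\min\{1,4^k/\log(2+V(2^k))\}=\infty$, and so $\sum_k\delta_k=\infty$.

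Fix $t_0\in(0,T)$ and $n\ge1$. Starting from the pair $(2^n,t_0)$, we build an increasing sequence of pairs (radius, time) in two phases. Each step will satisfy the condition on $\delta$ in Lemma 5.1. Constants $C$ in this proof are absolute.

*First phase.* While the current pair $(2^k,t)$ has $T-t>2\delta_k$, move to $(2^{k+1},t+\delta_k)$. With $x=512f(2^{k+1})$, the error term in Lemma 5.1 is
$$
60\,x\,V(2^{k+1})e^{-x/16}\le C\,V(2^{k+1})e^{-f(2^{k+1})}\le Ce^{-4^{k+1}} .
$$
Since $\sum\delta_k=\infty$, this phase ends at some radius $2^l$, with remaining time $\tau_*\le2\delta_l$.

*Second phase.* At step $i=0,1,\dots$, increase the radius by $2^{l-2}(3/4)^i$ and the time by $\tau_*2^{-i-1}$. The radii stay below $2^{l+1}$, and the times tend to $T$. Put $x_i=(9/8)^i4^l/\tau_*$, so that $x_i\ge x_0\ge256f(2^{l+1})$. At step $i$,
$$
\frac{(R'-R)^2}{\delta}=\frac{x_i}8,\qquad \frac{R'^2}\delta\le8\cdot2^ix_0\le8x_i^6 .
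$$
The errors of this phase therefore sum to at most
$$
120\,V(2^{l+1})\sum_ix_i^6e^{-x_i/128}\le C\,V(2^{l+1})e^{-x_0/256}\le Ce^{-4^{l+1}} .
$$

Choose $D\supset\overline{B(2^{l+1})}$ and $\phi=1$ on $B(2^{l+1})$, and let $T'$ be any time of the second phase. Then $J$ vanishes at the pair with time $T'$. Summing the errors gives $J(2^n,t_0)\le Ce^{-4^n}$. The domain $D$ does not depend on $T'$, so we may let $T'\uparrow T$ and obtain
$$
\int_{B(2^n)}\mathbb Q_{t_0,x}(e_D<T)^2\,d\mathrm{Vol}(x)\le Ce^{-4^n}.
$$
An unbounded path leaves $D$ before $T$. Letting $n\to\infty$, we find that paths are $\mathbb Q_{t_0,x}$-almost surely bounded for almost every $x$.

By (3.1), the law of $Y_{t_0}$ on $\{t_0<\zeta\}$ is absolutely continuous. The probability of an unbounded path from $(0,x_0)$ is thus at most $\mathbb Q(\zeta\le t_0)$, which tends to $0$ as $t_0\downarrow0$. ∎

### 5.3. Almost sure convergence

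**Proposition 5.3.** *Under (1.3), $r(Y_t)=O(\tau^{1/4})$ as $t\uparrow T$, almost surely.*

*Proof.* Let $D$ be a ball about $v$. Laplacian comparison on $D$ gives a constant $\nu_D$ such that $\frac12\Delta r^2\le\nu_D$ on $D\setminus\operatorname{Cut}(v)$. By (3.2), the process
$$
\tau^{-1/2}r(Y_t)^2+2\nu_D\tau^{1/2},
$$
stopped at $e_D$, is a nonnegative local supermartingale. It is therefore almost surely bounded on $[0,T)$. By Proposition 5.2, almost every path stays in one of the balls $B(n)$. ∎

## 6. Prescribing the radial vector field

Call a continuous function $\rho:[0,\infty)\to[0,\infty)$ a *zigzag* if there are points $0=z_0<z_1<\cdots$, tending to infinity, with the following properties.

- On each $[z_{j-1},z_j]$, $\rho$ first rises with slope $1$ and then falls with slope $-1$, both on intervals of positive length.
- $\rho(0)=0$, $\ \Delta_j:=\rho(z_j)-\rho(z_{j-1})>0$, and $\rho(z_j)\to\infty$.

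Regard $\rho=\rho(s)$ as a function on the manifold $\mathcal N$ of Section 2.2, whose origin we call $v$. Write $S_j=\{s=z_j\}$, and call $\Lambda_j=\{z_{j-1}\le s\le z_j\}$ the $j$th *block*. The *model process* on $\mathcal N$ solves (1.1) with $\rho\nabla\rho$ in place of $r\nabla r$. Its law is denoted $\bar{\mathbb Q}$.

The function $\rho$ is not a distance from $v$, since it has other local minima. We correct this by adding handles. To attach a *handle* of length $L$ and radius $\delta$ between $p$ and $q$, remove the closed balls of radius $\delta$ about these points. Then insert the product of $[0,L]$ with a round sphere of radius $\delta$. Join it smoothly to the boundary spheres by two necks of diameter $O(\delta)$ and volume $O(\delta^d)$, obtained by interpolating the metric in polar coordinates.

Suppose that finitely many handles are attached and $\delta\to0$. Their volume then tends to zero. Distances between points outside the balls converge uniformly to those in the space where each handle is replaced by a *wire* of length $L$. Indeed, a path in either space can be rerouted near the finitely many endpoints at cost $O(\delta)$.

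**Proposition 6.1.** *Fix $\mathcal N$, a zigzag $\rho$, $\sigma$, $T$, $u_0$ and $\varepsilon>0$. Let $\mathcal E$ be a measurable set of model paths along which $s\to\infty$ as $t\uparrow\zeta$. One can attach finitely many handles inside each block so that the resulting manifold $\mathcal M$ is complete and has the following properties. Here $\mathcal N^\circ$ is $\mathcal N$ with the balls removed; it contains $v$ and $x_0$.*

1. *Each handle in $\Lambda_j$ has length at least $\Delta_j/2$. It joins a ball within distance $1/2$ of $S_{j-1}$ to a ball within distance $1/2$ of $S_j$. The total volume of all handles is at most $1$.*
2. *$|r-\rho|\le1$ on $\mathcal N^\circ$, and $r\ge\rho(z_j)-1$ beyond $S_j$.*
3. *The radial bridge on $\mathcal M$ stays in $\mathcal N^\circ$ and belongs to $\mathcal E$ with probability at least $\bar{\mathbb Q}(\mathcal E)-\varepsilon$.*

*Proof.* Take a decreasing sequence with
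$$
0<\eta_j\le\tfrac1{10}\min\{1,\ \Delta_j,\ z_j-z_{j-1}-\Delta_j\}.
$$
It will be fixed in Step 3.

*Step 1: the distance function.* We construct compact manifolds $\mathcal M_j$ with boundary $S_j$, by attaching handles in the first $j$ blocks. The intrinsic distance $r_j$ from $v$ in $\mathcal M_j$ will satisfy
$$
|r_j-\rho|\le2\eta_j\ \text{ on }\Lambda_j\cap\mathcal N^\circ,\qquad |r_j-\rho|\le\eta_{j+1}\ \text{ on }S_j. \tag{6.1}
$$
Start with $\mathcal M_0=\{v\}$. Given $\mathcal M_{j-1}$, let $d^-$ be the distance in $\mathcal M_{j-1}\cup\Lambda_j$, and put $r^-=d^-(\cdot,v)$. The bound on $S_{j-1}$ gives
$$
|r^--(\rho(z_{j-1})+s-z_{j-1})|\le\eta_j\quad\text{on }\Lambda_j .
$$

Choose finitely many points $q_i$ in the interior of $\Lambda_j$, within distance $\eta_{j+1}/2$ of $S_j$, such that each point of $S_j$ is within $\eta_{j+1}/2$ of some $q_i$. Choose equally many interior points $p_i$ within $\eta_j$ of $S_{j-1}$. Take all these points distinct and different from $x_0$. By the bound on $\eta_j$, we have $r^-(p_i)\le\rho(z_j)-\Delta_j/2$, while $r^->\rho(z_j)$ at each $q_i$ and on $S_j$.

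Join $p_i$ to $q_i$ by a wire of length $\rho(z_j)-r^-(p_i)$. The distance from $v$ becomes
$$
r^{\mathrm w}=\min\big\{r^-,\ \rho(z_j)+\min_i d^-(\cdot,q_i)\big\}.
$$
Indeed, the right side is an upper bound for that distance. It is also a lower bound, because it vanishes at $v$ and extends along the wires to a $1$-Lipschitz function.

On $\Lambda_j$, the function $\min_id^-(\cdot,q_i)$ differs from $z_j-s$ by at most $\eta_{j+1}/2$, and
$$
\rho=\min\{\rho(z_{j-1})+s-z_{j-1},\ \rho(z_j)+z_j-s\}.
$$
Hence $|r^{\mathrm w}-\rho|$ is at most $\eta_j$ on $\Lambda_j$ and at most $\eta_{j+1}/2$ on $S_j$. Replace the wires by handles of a small radius $\delta_j\le\eta_j$ and total volume at most $2^{-j}$. For every sufficiently small $\delta_j$, (6.1) holds.

Let $\mathcal M=\bigcup_j\mathcal M_j$. Beyond $S_j$ we have $r\ge\rho(z_j)-\eta_{j+1}$, so $r$ is proper and $\mathcal M$ is complete. On $\mathcal M_j$ we have
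$$
r_j-2\eta_{j+1}\le r\le r_j .
$$
For the lower bound, split a path at its first and last visits to $S_j$, where $r_j$ oscillates by at most $2\eta_{j+1}$. Consequently,
$$
|r-\rho|\le4\eta_j\quad\text{on }\Lambda_j\cap\mathcal N^\circ. \tag{6.2}
$$
This proves properties 1 and 2.

*Step 2: the gradient.* Let $K$ be a compact subset of the interior of $\Lambda_j$ that avoids the sphere where $\rho$ has its local maximum. For small $\eta_j$, the $\sqrt{\eta_j}$-neighbourhood of $K$ lies in a fixed compact set on which $\rho$ is smooth and the metric is unchanged.

From $x\in K\setminus\operatorname{Cut}(v)$, follow the minimizing geodesic to $v$ for length $\sqrt{\eta_j}$. By (6.2), $\rho$ decreases by at least $\sqrt{\eta_j}-8\eta_j$. Taylor's formula gives $\langle\nabla r,\nabla\rho\rangle\ge1-C_K\sqrt{\eta_j}$ at $x$. Both gradients have length one. Hence $r\nabla r-\rho\nabla\rho\to0$ uniformly on $K\setminus\operatorname{Cut}(v)$ as $\eta_j\to0$, uniformly over all other choices in Step 1.

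On the whole of $\Lambda_j\cap\mathcal N^\circ$, this difference is bounded independently of those choices. By Lemma 3.1, the model process spends no time in the cut locus, and its expected time in $\Lambda_j\setminus K$ is small when $K$ is large. Therefore
$$
E_j:=\bar{\mathbb E}\int_0^\zeta\big(1_{\Lambda_j\cap\mathcal N^\circ}\,|r\nabla r-\rho\nabla\rho|^2\big)(Y_t)\,dt
$$
can be made arbitrarily small by the choice of $\eta_j$ alone.

*Step 3: the laws.* A path in $\mathcal E$ leaves each block for good before time $T$. Choose $t_j\in(0,T)$ such that
$$
\bar{\mathbb Q}\big(\mathcal E\cap\{Y_t\in\Lambda_j\text{ for some }t\ge t_j\}\big)\le\varepsilon2^{-j-2}.
$$
Next, fix the $\eta_j$ so that $\|\sigma^{-1}\|^2(T-t_j)^{-2}E_j\le\varepsilon^22^{-j}$, and carry out Step 1.

A path in $\mathcal E$ has closed range, and by Lemma 3.1 it almost surely misses the centres $p_i,q_i$. We may therefore take each $\delta_j$ so small that
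$$
\bar{\mathbb Q}\big(\mathcal E\cap\{Y\text{ meets a ball removed from }\Lambda_j\}\big)\le\varepsilon2^{-j-2}.
$$
Consider the relatively open set
$$
\mathcal G=\{(t,x)\in[0,T)\times\mathcal N^\circ:\ t<t_j\text{ whenever }x\in\Lambda_j\}.
$$
With $\bar{\mathbb Q}$-probability at least $\bar{\mathbb Q}(\mathcal E)-\varepsilon/2$, the path belongs to $\mathcal E$ and its graph stays in $\mathcal G$.

Inside $\mathcal G$, the two processes differ only in their drifts. Stop them on leaving a compact subset of $\mathcal G$. By (3.1), the relative entropy of the stopped $\bar{\mathbb Q}$ with respect to the stopped $\mathbb Q$ is at most
$$
\tfrac12\|\sigma^{-1}\|^2\sum_j(T-t_j)^{-2}E_j\le\varepsilon^2/2 .
$$
By Pinsker's inequality, the stopped laws differ by at most $\varepsilon/2$ on every event. This bound passes to the $\sigma$-algebra generated by the stopped paths along a compact exhaustion of $\mathcal G$. The event above belongs to that $\sigma$-algebra, which proves property 3. ∎

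## 7. Proofs of Theorems 4.1, 4.2 and 4.3

### 7.1. The volume test

*Proof of Theorem 4.1.* The bridge property follows from Propositions 5.2 and 5.3. Brownian motion does not explode either, by [11, Theorem 9.1]. Hence $\mathbb P^v$, $\mathbb P$ and $\mathbb Q$ are equivalent on paths up to each time $t<T$. By (3.3), the density of $\mathbb P^v$ with respect to $\mathbb Q$ up to time $t$ is
$$
\frac{q_T(x_0)}{p_T(x_0,v)}\cdot\frac{p_{T-t}(Y_t,v)}{q_{T-t}(Y_t)}\cdot\varphi_t . \tag{7.1}
$$

The bound $r(Y_t)=O(\tau^{1/4})$ holds $\mathbb Q$-almost surely. It also holds $\mathbb P^v$-almost surely. Indeed, the time-reversed bridge is a bridge starting at $v$, and on $[0,T/2]$ it is absolutely continuous with respect to Brownian motion from $v$; see [12] for bridges on complete manifolds.

Along such a path, $L$ is eventually constant and $r\partial_r\log\Theta=O(r^2)=O(\tau^{1/2})$. Thus $\varphi_t$ has a limit in $(0,\infty)$. The short-time heat kernel expansion on a complete manifold [14, Theorem 5.1.1] gives $p_\tau(y,v)/q_\tau(y)\to1$ as $(\tau,y)\to(0,v)$.

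So (7.1) converges to a positive finite limit almost surely under both measures. By the Lebesgue decomposition along a filtration [9, Theorem 4.3.5], the measures are equivalent and the limit is their density. ∎

### 7.2. Explosion caused by the guiding term

*Proof of Theorem 4.2.* The hypothesis on $h$ gives $\sum_{j\ge3}4^j/h(2^{j-3})<\infty$. In particular, $h(R)/R^2\to\infty$. Define $b_n$ by
$$
\frac1{b_n}=\sum_{j\ge n}\frac{2^j}{h(2^{j-3})},\qquad n\ge3 .
$$
Then $b_n$ is increasing, and
$$
2^nb_n\le h(2^{n-3}),\qquad \sum_n2^n/b_n<\infty . \tag{7.2}
$$

Let $\rho$ have slope $-1$ on the intervals $[2^n-3,2^n]$, $n\ge3$, and slope $1$ elsewhere. It is a zigzag with $z_j=2^{j+2}$ for $j\ge1$. We have $\rho(2^n)=2^n-6(n-2)$ and $\Delta_j\ge2$.

Choose $m$ so that, for each $n\ge4$, the function $\kappa=(d-1)m'/m$ satisfies
$$
\kappa=b_n\ \text{ on }[2^{n-1},2^n-3],\qquad \kappa=0\ \text{ on }[2^n-2,2^n-1],\qquad 0\le\kappa\le b_{n+1}\ \text{ on }[2^{n-1},2^n].
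$$

*The model explodes.* Under $\bar{\mathbb Q}$, the process $s_t=s(Y_t)$ satisfies
$$
ds_t=d\beta_t+\Big(\frac\kappa2-\frac{\rho\rho'}{T-t}\Big)(s_t)\,dt .
$$
Choose $K$ so that $\sup_{t\le T}|\beta_t|\le K$ with probability at least $1-\varepsilon/2$, and work on this event.

By (7.2), $b_n/2^n\to\infty$. Hence, for $t\le T/2$ and all $n$ above some large $n_0$, the drift is at least $b_n/4$ on $[2^{n-1},2^n-3]$. It is also at least $2^{n-1}/T$ on the whole of $[2^{n-1},2^n]$.

Take $2^{n_0}>K$ and start at $s_0=2^{n_0}+K+1$. Up to time $T/2$, the process $w_t=s_t-\beta_t$ is increasing and $s_t>2^{n_0}$. While $w_t\in[2^{n-1},2^n]$, its speed is at least $2^{n-2}/T$. Its speed is at least $b_n/4$ when it is more than $K+3$ from both endpoints. It therefore crosses this interval in time at most
$$
2^{n+1}/b_n+8(K+3)T2^{-n}.
$$
For large $n_0$, these times sum over $n>n_0$ to less than $T/2$. So the event $\mathcal E=\{\zeta<T/2,\ s_t\to\infty\}$ has $\bar{\mathbb Q}(\mathcal E)\ge1-\varepsilon/2$. Proposition 6.1, applied with $\varepsilon/2$, gives a manifold satisfying assertion 3.

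*Volume.* For $s\le2^n$, (7.2) gives
$$
\log m(s)^{d-1}\le C+2^nb_{n+1}\le C+\tfrac12h(2^{n-2}).
$$
If $R$ is large and $2^{n-2}\le R<2^{n-1}$, then $B(R)$ lies inside the sphere $\{s=2^n\}$, by property 2. Thus $V(R)\le CRe^{h(R)/2}+1\le e^{h(R)}$ for large $R$.

*Stochastic completeness.* Each block after the first contains the product collar $\{2^n-2\le s\le2^n-1\}$, which the removed balls do not meet. Each handle also contains a product collar of length one. Together, the collars of a block separate $v$ from infinity.

Fix a smooth step $\phi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On each collar of the $j$th block, $j\ge2$, let $\Phi$ be $j$ plus $\phi$ of the outward axial coordinate. Extend $\Phi$ to be locally constant elsewhere. Then $\Phi$ is smooth, positive and proper, and $|\Delta\Phi|\le\sup|\phi''|$. For Brownian motion $X$, the process $\Phi(X_t)-Ct$ is a local supermartingale, which excludes explosion. ∎

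### 7.3. Escape driven by anisotropy

We first solve a periodic problem. Assume that $\Sigma$ is not a multiple of $I$, and put $a(\xi)=\xi^T\Sigma\xi$. For $\alpha\in(0,1)$, define on $\mathcal K=(\mathbb R/2\pi\mathbb Z)\times\mathbb S^{d-1}$
$$
\hat H_i=\xi_i\partial_y-\alpha\sin y\,D_i,\qquad
\hat{\mathcal A}=\tfrac12\sum_i\lambda_i\hat H_i^2,\qquad
d\mu=e^{(d-1)\alpha\cos y}\,dy\,d\xi ,
$$
where $d\xi$ is the uniform probability measure. Let
$$
\varsigma(y)=\operatorname{sign}(\cos y+\alpha^2).
$$
Its mean over a period is $\vartheta=\frac2\pi\arcsin\alpha^2>0$.

Since $\operatorname{div}D_i=-(d-1)\xi_i$, each $\hat H_i$ preserves $\mu$. So $\hat{\mathcal A}$ is symmetric in $L^2(\mu)$. The fields $\hat H_i$ span the tangent space where $\sin y\ne0$. Where $\sin y=0$, they span $\partial_y$, and
$$
\sum_i\xi_i[\hat H_i,\hat H_j]=-\alpha\cos y\,D_j .
$$
Hörmander's condition thus holds on the compact connected manifold $\mathcal K$. By the subelliptic estimate and hypoellipticity [13], $\hat{\mathcal A}$ has compact resolvent, and its kernel consists of the constants. Hence $\hat{\mathcal A}\psi=F$ has a smooth solution for every smooth $F$ of $\mu$-mean zero.

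The function
$$
\hat{\mathcal A}y=-\tfrac\alpha2\sin y\,(\operatorname{tr}\Sigma-a)
$$
is periodic and odd in $y$, so it has mean zero. There is therefore a smooth $\chi$ on $\mathcal K$ with $\hat{\mathcal A}(y+\chi)=0$.

**Lemma 7.1.** *For all sufficiently small $\alpha>0$,*
$$
\int\varsigma\,(1+\partial_y\chi)\,d\mu<0 .
$$

*Proof.* Put $\chi_1=-\alpha\sin y\,(\operatorname{tr}\Sigma/a-1)$. The operator $2\hat{\mathcal A}-a\partial_y^2$ has coefficients of order $\alpha$, and $a\partial_y^2\chi_1=-2\hat{\mathcal A}y$. Hence
$$
\mathcal R:=\hat{\mathcal A}(y+\chi_1)=O(\alpha^2)
$$
uniformly on $\mathcal K$. The reflection $y\mapsto-y$ sends $\hat H_i$ to $-\hat H_i$, so it commutes with $\hat{\mathcal A}$. Thus $\mathcal R$ is odd in $y$, and it is $\mu$-orthogonal to every function of $\xi$ alone.

Let $e=\chi-\chi_1$, so that $\hat{\mathcal A}e=-\mathcal R$. Let $\bar e(\xi)$ be the average of $e$ over $y$. Using $\partial_y=\sum_i\xi_i\hat H_i$ and the Poincaré inequality on the circle, we obtain, with norms in $L^2(\mu)$,
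$$
\tfrac12\min_i\lambda_i\,\|\partial_ye\|^2\le\tfrac12\sum_i\lambda_i\|\hat H_ie\|^2=\int(e-\bar e)\,\mathcal R\,d\mu\le C\alpha^2\|\partial_ye\| .
$$
So $\|\partial_ye\|=O(\alpha^2)$. Now expand the density of $\mu$, and use $\int\varsigma\,dy=O(\alpha^2)$ and $\int\varsigma\cos y\,dy=4+O(\alpha^2)$. This gives
$$
\int\varsigma\,(1+\partial_y\chi)\,d\mu=-4\alpha\Big(\operatorname{tr}\Sigma\int\frac{d\xi}{a}-d\Big)+O(\alpha^2).
$$
The function $a$ is not constant, and $\int a\,d\xi=\operatorname{tr}\Sigma/d$. By Jensen's inequality, the bracket is strictly positive. ∎

Thus the slope $\varsigma$ is positive on average, but the average that governs the response of the diffusion is negative. The lemma is the only place where anisotropy is used.

*Proof of Theorem 4.3.* Fix $\alpha$ as in Lemma 7.1. The function $-\varsigma(1+\partial_y\chi)$ is bounded, is continuous off a closed null set, and has positive mean. We can therefore choose a smooth
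$$
F\le-\varsigma(1+\partial_y\chi)
$$
whose $\mu$-average $\bar F$ is positive. Let $\psi$ be a smooth solution of $\hat{\mathcal A}\psi=\bar F-F$.

*The model.* Let
$$
m(s)=\exp(-s+\alpha\cos e^s)\quad(s\ge1),\qquad
\rho'(s)=\begin{cases}1,&s\le\log2\pi,\\ \varsigma(e^s),&s>\log2\pi,\end{cases}
$$
with $\rho(0)=0$. The manifold $\mathcal N$ has finite volume.

In the variable $y=e^s$, each rise of $\rho$ has length greater than $\pi$ and each fall has length less than $\pi$. Since $ds=dy/y$, each rise is longer in $s$ than the fall that follows it. The integral $\int^\infty(\varsigma(y)-\vartheta)\,dy/y$ converges, so $\rho(s)=\vartheta s+O(1)$. Hence $\rho$ is a zigzag.

*A test function.* Put $\ell=e^{-s}$ and $\omega=\vartheta s/\tau$, and define
$$
G(t,s,\xi)=s+\ell\,\chi(e^s,\xi)+\ell^2\omega\,\psi(e^s,\xi).
$$
We work in the region
$$
\mathcal U=\{s>s_*+2\log(T/\tau)\},
$$
where $s_*$ is large. In $\mathcal U$ we have $\ell\omega\le\vartheta se^{-s/2}/T$, which is uniformly small for large $s_*$. The constants below do not depend on $s_*$.

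By (2.1), on functions of $(s,y,\xi)$ evaluated at $y=e^s$,
$$
H_i=\ell^{-1}\hat H_i+\xi_i\partial_s-D_i .
$$
Applying this identity twice gives
$$
\mathcal A(s+\ell\chi)=\ell^{-1}\hat{\mathcal A}(y+\chi)+O(1)=O(1),\qquad
\mathcal A(\ell^2\omega\psi)=\omega(\bar F-F)+O(\ell\omega).
$$
Moreover,
$$
\frac{dG}{ds}=1+\partial_y\chi+O(\ell+\ell\omega),\qquad
\partial_tG=O(\ell^2\omega^2),\qquad
\frac{\rho\rho'}\tau=\omega\varsigma\,(1+O(1/s)).
$$
The model generator is $\bar{\mathcal L}_t=\mathcal A-\frac{\rho\rho'}{\tau}\frac d{ds}$. Since $\omega\ge\vartheta s/T$, we obtain
$$
(\partial_t+\bar{\mathcal L}_t)G=\omega\Big(\bar F-F-\varsigma(1+\partial_y\chi)+O(1/s+\ell\omega)\Big).
$$
Put $c=\vartheta\bar F/2$. By the choice of $F$, for large $s_*$ we have throughout $\mathcal U$
$$
\frac{cs}\tau\le(\partial_t+\bar{\mathcal L}_t)G\le\frac{Cs}\tau,\qquad|H_iG|\le C,\qquad|G-s|\le1 . \tag{7.3}
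$$
We also require $cs_*\ge2$.

*The model escapes.* Stop the process on leaving $\mathcal U$. The martingale part of $G(t,s_t,\xi_t)$ has quadratic variation at most $CT$. So there is $K$, independent of the starting point, such that its absolute value stays below $K$ with probability at least $1-\varepsilon/2$. Start at a point $x_0$ with $s_0\ge s_*+K+3$. On this event, (7.3) gives, until the exit from $\mathcal U$,
$$
s_*+1+c\int_0^t\frac{s_\theta\,d\theta}{T-\theta}\le s_t\le s_0+K+2+C\int_0^t\frac{s_\theta\,d\theta}{T-\theta}.
$$
Gronwall's inequality, applied in both directions, yields
$$
(s_*+1)(T/\tau)^c\le s_t\le(s_0+K+2)(T/\tau)^C . \tag{7.4}
$$
The lower bound is at least $s_*+1+2\log(T/\tau)$, so the path never leaves $\mathcal U$. The upper bound excludes explosion before $T$.

Let $\mathcal E$ be the event that $\zeta=T$ and (7.4) holds on $[0,T)$. Then $\bar{\mathbb Q}(\mathcal E)\ge1-\varepsilon/2$. Apply Proposition 6.1 with $\varepsilon/2$. The resulting manifold has finite volume, and $r\ge\vartheta s-C$ on $\mathcal N^\circ$. This proves assertions 1 and 3.

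*The unguided process.* The fields $H_i$ preserve the Liouville measure on $\mathcal{OM}$, which is finite. The local stochastic flow of the unguided equation therefore preserves this measure, and its inverse solves the same equation with time-reversed noise [19, Chapter 4]. Hence the minimal semigroup $P_t$ is symmetric. For $f\in C_c^\infty(\mathcal{OM})$, the spectral theorem gives
$$
0\le\langle f,f-P_tf\rangle\le\frac t2\sum_i\lambda_i\int(H_if)^2 .
$$
Take for $f$ the lifts of smooth cut-off functions with values in $[0,1]$ that equal $1$ on $B(R)$ and have gradient at most $1$. Since the volume is finite, letting $R\to\infty$ gives $P_t1=1$ almost everywhere. So there is no explosion from almost every frame.

It remains to treat the frame $u_0$. The eigenvalues of the curvature operator of $\mathcal N$ are among $-m''/m$ and $(1-m'^2)/m^2$. These functions are analytic for $s>1$ and not identically zero. We choose $s_0$ above so that neither vanishes at $s_0$. The $H_i$ and their brackets then span the tangent spaces of $\mathcal{OM}$ over a neighbourhood $D\subset\mathcal N^\circ$ of $x_0$.

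By Hörmander's theorem, the law of $U_t$ on $\{t<e_D\}$ is absolutely continuous. The probability of explosion from $u_0$ is thus at most $\mathbb P(e_D\le t)$, which tends to $0$ as $t\downarrow0$. This proves assertion 2. ∎
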